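# A Short Proof of the Enhanced Hinging Hyperplanes Representation—One Identity Used Twice

Claude

*Autonomous unpublished manuscript*

**Abstract** The enhanced hinging hyperplanes model of Li, Wang and Wang rests on a representation theorem: every continuous piecewise linear function on $R^2$ with finitely many pieces is a finite sum of terms, each a nested maximum or minimum of at most three affine functions. In this paper the theorem is proved by applying a one-variable telescoping identity twice, once in each coordinate. The proof is self-contained and constructive, and it uses no lattice representation, convex decomposition or analysis of vertices. With one further lemma, the same method gives the Wang–Sun theorem in every dimension.

**Key words** Piecewise linear, hinging hyperplanes, exact representation, telescoping sum

## 1 Introduction

A basis function expansion can be judged by the functions it represents exactly. For piecewise linear (PWL) expansions the natural target is the class of all continuous PWL functions. Breiman's hinging hyperplanes model [1], like the canonical model of Kang and Chua [2], covers this class in one variable but not in two. Models with nested absolute values were introduced to close the gap [3,4].

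Li, Wang and Wang [5] showed that seven kinds of basis functions suffice in the plane. They treat planes with a common point, in three cases according to rank, and they state without proof the reduction of a general function to these cases. Wang and Sun [6] then proved that linear combinations of maxima of $n+1$ affine functions suffice on $R^n$.

Several other proofs have appeared. The shortest known to us, by Koutschan, Moser, Ponomarchuk and Schicho [7], starts from the max–min representation theorem [8] and expands it into maxima. It then shortens these maxima repeatedly, using an affine dependence among the gradients and an inclusion–exclusion identity. The proofs in [9,10] pass to convex functions and polytopes, where they use Radon's theorem or triangulations. Zanotti [11] decomposes a function on the plane into vertex and edge contributions and obtains a number of terms linear in the number of pieces.

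In this paper the theorem of [5] is proved without these tools, and no long maximum is ever formed. The plane is cut into horizontal strips, on each of which the original hinging hyperplanes model is already exact. The strips are then joined by the substitution $y\mapsto\max(y,t)$, which adds one level of nesting. Both steps are instances of the same identity.

The ingredients have precedents. The identity is the usual hinge expansion in one variable, written for arbitrary pieces. Freezing one variable and expanding in the other occurs in [5] and goes back to Chua and Kang [12]. Cutting into strips is the slab method of Dobkin and Lipton [13], and Mahé [14] also works strip by strip to obtain sup–inf representations of piecewise polynomials. The contribution here is the short proof that results from combining them. No result of these papers is assumed.

## 2 Deficiency of the Hinging Hyperplanes Model

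**Definition.** A function $f:R^n\to R$ is *continuous PWL* if it is continuous and there are finitely many distinct affine functions $\ell_1,\dots,\ell_m$ such that, at each point, $f$ equals one of them. The nonempty sets $\{\ell_i=\ell_j\}$, $i\ne j$, are its *boundaries*. For $n=2$ they are lines.

This includes every continuous function that is affine on each region of a finite polyhedral partition. We use only the following property.

**(P)** *On a connected set that meets no boundary, $f$ equals a single $\ell_i$. By continuity, the same holds on its closure.*

Indeed, the conditions $f=\ell_i$ divide such a set into finitely many disjoint, relatively closed parts, so only one part can be nonempty.

A *hinge* is the maximum or minimum of two affine functions, and the hinging hyperplanes model consists of finite sums of hinges. Across any line, such a sum has the same gradient jump at all but finitely many points. Hence the model misses the example of [5],

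$$f(x,y)=\max(0,\;x-|y|),\tag{1}$$

which bends along only half of the line $y=x$. The obstruction arises where boundaries cross, which suggests cutting the plane at the heights of the crossings.

## 3 Enhanced Model

We begin with the identity.

**Lemma 1.** Let $-\infty=t_0<t_1<\dots<t_r<t_{r+1}=+\infty$, where $r\ge0$. Let $\varphi,\varphi_0,\dots,\varphi_r:R\to R$ satisfy $\varphi(s)=\varphi_j(s)$ whenever $t_j\le s\le t_{j+1}$. Then, for every real $s$,

$$\varphi(s)=\varphi_0(s)+\sum_{j=1}^{r}(\varphi_j-\varphi_{j-1})\big(\max(s,t_j)\big).\tag{2}$$

All proofs are given in the Appendix. Applying (2) in $x$ gives the representation on a strip.

**Lemma 2.** Let $f$ be continuous PWL on $R^2$. There are $-\infty=t_0<t_1<\dots<t_q<t_{q+1}=+\infty$ such that, on each strip $t_k\le y\le t_{k+1}$, $f$ agrees with a finite linear combination $H_k$ of functions

$$1,\quad x,\quad y,\quad \max(x,p(y))\qquad(p\text{ affine}).\tag{3}$$

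Applying (2) in $y$ joins the strips:

$$f(x,y)=H_0(x,y)+\sum_{k=1}^{q}(H_k-H_{k-1})\big(x,\max(y,t_k)\big).\tag{4}$$

The main theorem, which is Theorem 2 of [5], can be read off from (4).

**Theorem 1.** Every continuous PWL function on $R^2$ is a finite sum of functions of the seven kinds

$$a,\qquad \max(a,b),\qquad \min(a,b),$$
$$\max(a,\max(b,c)),\quad \max(a,\min(b,c)),\quad \min(a,\min(b,c)),\quad \min(a,\max(b,c)),$$

where $a,b,c$ are affine.

The absolute value form, which is Theorem 1 of [5], follows by a change of notation. As in [5], let $g^0$ stand for any affine function, $g^1$ for any function $g_1^0+g_2^0\pm|g_2^0|$, and $g^2$ for any function $g^0+g^1\pm|g^1|$.

**Theorem 2.** Every continuous PWL function on $R^2$ has the form $g^0+\sum_i g_i^1+\sum_j g_j^2$, with finite sums.

The rest of this section is not needed for Theorems 1 and 2. It shows that the method also works in higher dimensions. Let $V_k$ be the linear span of the maxima of at most $k+1$ affine functions on $R^n$.

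**Lemma 3.** Let $s$ be one coordinate of $R^n$ and let $t$ be an affine function of the others. The substitution $s\mapsto\max(s,t)$ maps $V_k$ into $V_{k+1}$.

One application of (2) for each coordinate now gives the theorem of Wang and Sun [6].

**Theorem 3.** Every continuous PWL function on $R^n$ belongs to $V_n$.

## 4 Example

For the function (1), a single cut at $t_1=0$ is enough. Below and above it, $f$ agrees respectively with

$$H_0=\max(x,-y)+y,\qquad H_1=\max(x,y)-y.$$

Formula (4) gives, on the whole plane,

$$f=y+\max(x,-y)+\max(x,\max(y,0))-\max(x,\min(-y,0))-2\max(y,0).$$

For $y\le0$ the last three terms cancel and leave $H_0$. For $y\ge0$ the second and fourth terms cancel and leave $H_1$.

## 5 Conclusion

The representation theorem behind the enhanced hinge-finding algorithm follows from one telescoping identity. Its first use produces hinges, and its second use produces the nested terms. Concurrent, parallel and unbounded boundaries need no separate treatment. The proof does not aim at the additional conclusions of [7] (integer coefficients, with arguments chosen among the pieces of $f$) or of [11] (a linear number of terms).

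## Appendix

### A. The theorem in the plane

**Proof of Lemma 1.** Choose $i$ with $t_i\le s\le t_{i+1}$. For $j>i$ the $j$th summand is $\varphi_j(t_j)-\varphi_{j-1}(t_j)=\varphi(t_j)-\varphi(t_j)=0$. For $j\le i$ it is $\varphi_j(s)-\varphi_{j-1}(s)$. So the right side of (2) telescopes to $\varphi_i(s)=\varphi(s)$. □

**Proof of Lemma 2.** Let $t_1<\dots<t_q$ be the heights of the horizontal boundaries and of the points where two boundaries cross. Fix an open strip $t_k<y<t_{k+1}$. The non-horizontal boundaries do not cross in it, so they can be written as $x=p_j(y)$, with $p_j$ affine and $p_1(y)<\dots<p_r(y)$ throughout the strip.

These lines cut the strip into $r+1$ convex regions. By (P), $f$ equals affine functions $A_0,\dots,A_r$ on their closures, from left to right. For fixed $y$, Lemma 1 in the variable $x$ gives

$$f(x,y)=A_0(x,y)+\sum_{j=1}^{r}(A_j-A_{j-1})\big(\max(x,p_j(y)),\,y\big).$$

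Since the $A_j$ are affine, the right side is a linear combination of the functions (3). Call it $H_k$. By continuity, $f=H_k$ on the closed strip. □

**Proof of Theorem 1.** For fixed $x$, Lemma 1 in the variable $y$ gives (4). Hence $f$ is a linear combination of the functions (3) and of functions

$$\max(y,t),\qquad \max\big(x,\;p(\max(y,t))\big).$$

Here $p(\max(y,t))$ equals $\max(p(y),p(t))$ if $p$ is nondecreasing, and $\min(p(y),p(t))$ otherwise. So all these functions are among the seven kinds. The coefficients can be absorbed into $a,b,c$, a negative coefficient exchanging $\max$ and $\min$. □

**Proof of Theorem 2.** With $u=(h-a)/2$ we have

$$\max(a,h)=a+u+|u|,\qquad \min(a,h)=a+u-|u|.$$

Let $a$ be affine. If $h$ is affine, so is $u$, and thus every hinge is a $g^1$. If $h$ is a hinge, so is $u$, and thus each of the four nested kinds is a $g^2$. Now apply Theorem 1. □

### B. The extension to higher dimensions

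**Proof of Lemma 3.** It suffices to treat $H=\max_{0\le i\le k}(a_i+b_iu)$, where $u=s-t$, the $b_i$ are constants, and the affine functions $a_i$ do not involve $s$. The substitution replaces $u$ by $u_+=\max(u,0)$.

Let $B_j$ be the maximum of the $k$ affine functions $a_i+b_iu$ $(i<j)$ and $a_i$ $(i>j)$, with $B_0=-\infty$ if $k=0$. Then

$$\max_i(a_i+b_iu_+)=\max_i a_i+\sum_{j=0}^{k}\big[\max(B_j,\,a_j+b_ju_+)-\max(B_j,\,a_j)\big].$$

Indeed, for $u\le0$ every bracket vanishes, and for $u\ge0$ the sum telescopes to $H-\max_i a_i$.

Now $a_j+b_ju_+$ is the maximum or the minimum of the affine functions $a_j$ and $a_j+b_ju$. In the first case the $j$th bracket lies in $V_{k+1}$ as it stands. In the second case it does so by the following identity, also used in [6], which is checked by ordering $a$ and $b$:

$$\max(B,\min(a,b))=\max(B,a)+\max(B,b)-\max(B,a,b).\qquad\square$$

**Proof of Theorem 3.** A *cell* of a finite family of hyperplanes is a connected component of the complement of their union. We construct finite families $L_0,\dots,L_n$ such that the equations of $L_k$ involve only $x_{k+1},\dots,x_n$, and such that on each cell of $L_k$ the function $f$ agrees with some member of $V_k$. The family $L_n$ is then empty, which proves the theorem.

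By (P), the boundaries of $f$ serve as $L_0$. Given $L_k$ with $k<n$, put $s=x_{k+1}$. Write the members that involve $s$ as $s=t_j$ $(1\le j\le r)$, where the $t_j$ are distinct affine functions of $x_{k+2},\dots,x_n$. Let $L_{k+1}$ consist of the other members of $L_k$ and the nonempty sets $\{t_i=t_j\}$, $i\ne j$.

A cell $D$ of $L_{k+1}$ is a union of lines parallel to the $s$-axis, and we may renumber so that $t_1<\dots<t_r$ on $D$. The hyperplanes $s=t_j$ cut $D$ into $r+1$ convex regions, each contained in a cell of $L_k$. On their closures $f$ therefore agrees with functions $H_0,\dots,H_r\in V_k$, in order of increasing $s$. Lemma 1 in the variable $s$ gives, on $D$,

$$f=H_0+\sum_{j=1}^{r}(H_j-H_{j-1})\Big|_{s\mapsto\max(s,t_j)}.$$

By Lemma 3 the right side belongs to $V_{k+1}$. □
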